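# Doubly adaptive quantile regression for high dimensional data: a polynomial-time oracle inequality for conditional coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse quantile regression without a correct linear model, a lower bound on the conditional density, or a restricted eigenvalue condition. The loss is the mean absolute error of conditional coverage. The response needs only a bounded conditional density. The covariates are sub-Gaussian and unlikely to be nearly orthogonal to any given subspace of dimension $L\ge\log(np)$. For many designs, including discrete and singular ones, $L$ is of order $\log(np)$. We construct a polynomial-time estimator whose loss is at most $L^{25}$ times the sum of $\sqrt{s/n}$, $\min(s^2,p)/n$ and the loss of the best $s$-sparse vector in a prescribed ball. Neither $s$ nor that loss has to be known. For median regression with $s$ and $p$ powers of $n$, a published hardness hypothesis for sparse principal components implies that the exponent of the second term is optimal. Under that hypothesis, when $p\ge n$ the minimax exponent is attainable in polynomial time exactly up to $s=n^{1/3}$.

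*Keywords:* Adaptive weights; Conditional coverage; Heterogeneous errors; Oracle inequality; Computational lower bound

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, and let $F(\cdot\mid x)$ be the conditional distribution function of $y$. The sparse quantile regression model at level $\tau\in(0,1)$ states that

$$F(x^T\beta^*\mid x)=\tau,\qquad \|\beta^*\|_0\le s. \tag{1}$$

A fitted quantile should leave a proportion $\tau$ of the responses below it at every $x$. We measure how far it is from doing so by the *conditional coverage error*

$$\mathcal R(\beta)=\mathbb E\,\big|F(x^T\beta\mid x)-\tau\big|. \tag{2}$$

This loss needs no moments, and it remains meaningful when (1) is false.

Belloni and Chernozhukov (2011) obtained the rate $\sqrt{s\log p/n}$ for $L_1$ penalized quantile regression. Zheng et al. (2013) added adaptive weights to the penalty, aiming at oracle properties under heterogeneous errors with a convex criterion and data-driven tuning. Nonconvex and smoothed versions are studied by Wang et al. (2012) and Tan et al. (2022). These theories assume a linear conditional quantile, a conditional density bounded away from zero there, and an eigenvalue condition on the design. Zheng et al. also require $s^3/n\to0$ up to logarithms, and they suggest that a merely nonvanishing density should suffice.

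With unlimited computation none of these assumptions is needed for the loss (2). A minimum distance estimator related to regression depth (Yatracos, 1985; Rousseeuw and Hubert, 1999; Gao, 2020) has error of order $\sqrt{s\log(np)/n}$ plus that of the best sparse vector. It is defined by a combinatorial search. Penalized check-loss estimators are no substitute: Section 4 shows that they can be inconsistent with a single covariate.

Efficient methods are known for parts of the problem. Diakonikolas et al. (2021) reweight observations to recover a non-sparse linear function when each response is exact with probability above one half. Compton and Schramm (2026) study computational thresholds in heteroskedastic linear regression. Kelner et al. (2024) treat sparse Gaussian regression when an unknown covariance has a few outlying eigenvalues. Their algorithm uses of order $s^4\log p$ observations, whereas they and Buhai et al. (2024) give evidence for a lower bound near $s^2$.

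We make both the penalty and the observation weights adaptive. Write

$$\delta(s)=\sqrt{\frac sn}+\frac{\min(s^2,p)}n .$$

Our results are as follows.

- For the designs of Section 3.1 and any response with bounded conditional density, a polynomial-time estimator satisfies $\mathcal R(\hat\beta)\le L^{25}\{\mathcal R(\beta)+\delta(s)\}$ for all $s$-sparse $\beta$ in a prescribed ball. The radius of the ball and the density bound affect only the running time, through their logarithms.
- Under the hardness hypothesis of Buhai et al. (2024), the exponent of the second term of $\delta(s)$ cannot be improved in polynomial time. This holds for median regression with $s$ and $p$ powers of $n$, even with a correct model, a well conditioned design and an everywhere positive density. The growth rate $s=n^{1/3}$ thus reappears as a computational boundary.
- For Gaussian regression with bounded covariance and polylogarithmically many small eigenvalues, $s^2$ observations suffice up to logarithms, in place of $s^4$.

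Section 2 defines the estimator, and Section 3 gives its properties and the tuning rule. Section 4 contains examples and Section 5 concludes. The proofs are in the appendices.

## 2. The doubly adaptive quantile regression

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the sum of absolute entries. The projection onto a subspace $V$ is $\Pi_V$, and $v_A$ is $v$ with its entries outside $A$ set to zero. Put

$$\mathcal B_m=\{v\in\mathbb R^p:\|v\|\le1,\ \|v\|_1\le\sqrt m\}.$$

The inputs are an integer $L$, a radius $R\ge1$ and a density bound $\bar f\ge1$. One *run* also takes a level $\varepsilon\in(0,1]$ and a sparsity $s$, which are chosen in Section 3.3. Set

$$D=2L+1,\qquad N=8Ls,\qquad N'=L^{29}N,\qquad h=L^{-13}.$$

Let $\phi(z)=\min[1,\max\{0,(z+h)/(2h)\}]$, and let $\ell$ be an antiderivative of $\tau-1+\phi$. Thus $\ell$ is a smoothed check function.

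A run keeps a set $A$ of variables, a subspace $H$ of vectors supported on $A$, and a radius $r$. The intention is that the target lies within $r$ of $H$. Initially $A=\emptyset$, $H=\{0\}$ and $r=R$.

**Step 1 (open a stage).** Set $c=0$, and let $U$ be $2R$ times a matrix whose columns are an orthonormal basis of $H$.

**Step 2 (fit).** Put $\sigma_i=\max(r,\|U^Tx_i\|_\infty)$, and let $(\hat a,\hat e)$ minimize

$$\sum_{i=1}^n\ell\left(\frac{y_i-x_i^T(c+Ua+re)}{\sigma_i}\right)\quad\text{subject to }\|a\|\le1,\ e\in\mathcal B_N. \tag{3}$$

Define

$$b=c+U\hat a+r\hat e,\qquad z_i=\frac{y_i-x_i^Tb}{\sigma_i},\qquad w_i=\left(1-\frac{|z_i|}h\right)_+,\qquad \bar w=\sum_iw_i.$$

Let $b^\flat$ be obtained from $b$ by keeping only the $N'$ entries of $\hat e$ that are largest in magnitude.

**Step 3 (stop).** If $\bar w\le\varepsilon n$, return $b^\flat$.

**Step 4 (cut).** Suppose the rows with $\sigma_i>L^3r$ carry at least half of $\bar w$. Let $\nu$ be a leading unit eigenvector of $\sum w_i\sigma_i^{-2}U^Tx_ix_i^TU$, summed over these rows. Replace $c$ and $U$ by

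$$c+(\nu^T\hat a)U\nu\qquad\text{and}\qquad U\left\{\sqrt{1+1/D}\,(I-\nu\nu^T)+\tfrac14\nu\nu^T\right\},$$

and return to Step 2.

**Step 5 (select).** Otherwise, let $\hat\Sigma$ be the $w$-weighted average of $x_ix_i^T$ over the rows with $\sigma_i\le L^3r$. Find symmetric matrices $\Lambda$ and $Z$ with

$$\hat\Sigma+Z\succeq L^{-4}(I-\Lambda),\qquad 0\preceq\Lambda\preceq I,\qquad \operatorname{tr}\Lambda\le L,\qquad |Z_{jk}|\le\frac{1\{j,k\notin A\}}{L^6N}. \tag{4}$$

Let $G$ be spanned by $b$ and the eigenvectors of $\Lambda$ with eigenvalue above $1/2$, so that $\dim G\le D$.

Regard each coordinate as a linear functional on $G$. Successively choose disjoint sets $A_1,\ldots,A_{2s}$, each of at most $D$ coordinates, with the following property: every coordinate outside $A_1\cup\cdots\cup A_l$ is a combination of those in $A_l$ with coefficients in $[-2,2]$. These sets are approximate barycentric spanners, which can be found in polynomial time (Awerbuch and Kleinberg, 2008). Set $A=\bigcup_lA_l$ and $H=\{g_A:g\in G\}$, halve $r$, and return to Step 1.

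The run *aborts* if no solution of (4) is found, if a stage makes more than $D\log_2(2R/r)$ cuts, or if Step 5 is reached with $r\le1/(n\bar f)$.

Exact optimization is unnecessary. In (3), it suffices that the derivative along the segment to every feasible point be at least $-h\varepsilon n/2$. In (4), the first inequality may be violated by $L^{-6}r^2(2\|U\|+2r)^{-2}I$. Running times refer to arithmetic on real numbers.

The procedure rests on a dichotomy. If few residuals are near zero, the fit is already good. If many are, those rows form an almost noiseless regression. That regression either locates the target more precisely within $H$, or locates it up to a few directions, which become the next $H$.

Several ingredients have precedents. Weights of the form $1/\|U^Tx\|$ and ellipsoid cuts appear in Diakonikolas et al. (2021). Localizing to a band follows Awasthi et al. (2017). Program (4) is a dual form of the sparse principal component relaxations of d'Aspremont et al. (2007) and Vu et al. (2013). The idea of treating separately the coordinates involved in a few bad directions is due to Kelner et al. (2023).

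## 3. Theoretical properties

### 3.1. Regularity conditions

Throughout, $L\ge\max\{L_0,\log(np)\}$, where $L_0$ is a large absolute constant.

**B1 (Tails of covariates).** $\mathbb E\exp\{(v^Tx)^2/L\}\le2$ for every unit vector $v$.

**B2 (Spread of covariates).** $\mathbb P(\|\Pi_Vx\|\le1/L)\le1/n$ for every subspace $V$ of dimension $L$.

**B3 (Bounded density).** The conditional density of $y$ given $x$ exists and is at most $\bar f$.

Condition B3 is the only assumption on the response. Condition B2 permits exact collinearity and discrete covariates. It neither implies nor follows from a restricted eigenvalue condition. Condition B1 is stronger than the coordinatewise moment condition of Zheng et al. (2013), and it excludes very large eigenvalues.

**Proposition 3.1.** *Let $x=M\zeta$ or $x=(1,M\zeta)$, where $\zeta$ has independent, centered, unit variance entries with sub-Gaussian norms at most $K$. Suppose that $\|MM^T\|\le K$ and that at most $k$ eigenvalues of $MM^T$ are below $1/K$. Then B1 and B2 hold for all $L\ge C_K\{k+\log(np)\}$, where $C_K$ depends only on $K$. They also hold for any mixture of such laws.*

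### 3.2. Oracle inequality and optimality

**Theorem 3.1.** *Suppose B1–B3 hold, and let $\hat\beta$ be the estimator of Section 3.3. With probability at least $1-3/n$, it is computed in time polynomial in $n$, $p$ and $\log(R\bar f)$, and*

$$\mathcal R(\hat\beta)\le L^{25}\left\{\mathcal R(\beta)+\sqrt{\frac sn}+\frac{\min(s^2,p)}n\right\} \tag{5}$$

*simultaneously for all $1\le s\le p$ and all $\beta$ with $\|\beta\|_0\le s$ and $\|\beta\|\le R$.*

**Remark 3.1.** Under (1) with $\|\beta^*\|\le R$, the first term vanishes at $\beta=\beta^*$. The case $s=p$ gives a non-sparse oracle inequality with remainder of order $L^{25}\sqrt{p/n}$. The exponent 25 has not been optimized.

Without restrictions on computation, the last term of (5) is absent. The following statement is the classical minimum distance argument, included for comparison.

**Proposition 3.2.** *For any law of $(x,y)$ and given $s$, there is an estimator $\bar\beta$ such that, with probability at least $1-1/n$,*

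$$\mathcal R(\bar\beta)\le3\inf_{\|\beta\|_0\le s}\mathcal R(\beta)+C\sqrt{s\log(np)/n},$$

*where $C$ is an absolute constant.*

The order $\sqrt{s/n}$ is unavoidable already in Gaussian linear regression with known support; see (6) below. For the last term of (5) we use the following hypothesis. It is implied by the hardness assumption of Buhai et al. (2024), who verify that assumption for low-degree and statistical query algorithms.

**Hypothesis H.** Let $s$ be a fixed positive power of $p$, up to constants. Draw $\theta$ uniformly from the vectors in $\{0,\pm1\}^p$ with $s$ nonzero entries, and put $v=(-1,\theta)$. Suppose $m=o\{\min(p,s^{2-\gamma})\}$ for some fixed $\gamma>0$. Then no polynomial-time test based on $m$ observations distinguishes $N(0,I)$ from $N\{0,I-vv^T/(s+2)\}$ with both error probabilities tending to zero.

In the next theorem an estimator may return any function $\hat q$ that can be evaluated in polynomial time. Its loss is (2) with $\hat q(x)$ in place of $x^T\beta$.

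**Theorem 3.2.** *Let $\tau=1/2$, $s=\lceil n^\alpha\rceil$ and $p=\lceil n^{\alpha'}\rceil$, where $0<\alpha<1$ and $\alpha'\ge\alpha$. Let $\mathcal P$ consist of the laws such that:*

1. *B1–B3 hold with $L=\lceil\max\{L_0,\log(np)\}\rceil$ and $\bar f=1$;*
2. *model (1) holds, and the nonzero coefficients equal $\pm1/2$;*
3. *the eigenvalues of $\mathbb E xx^T$ lie in $[1/2,1]$, and the conditional density is everywhere positive.*

*Under Hypothesis H, for every $\gamma>0$, no polynomial-time estimator satisfies*

$$\inf_{\mathcal P}\ \mathbb P\big\{\mathcal R(\hat q)\le n^{-\gamma}\min(1,s^2/n,p/n)\big\}\to1.$$

**Remark 3.2.** Consider all correctly specified median regressions satisfying B1–B3, with $L$ logarithmic, $R=\sqrt s$, $s=n^\alpha$, and $p\ge n$ a power of $n$. Up to factors $n^{o(1)}$, the minimax rate is $\sqrt{s/n}$. Under Hypothesis H, the best polynomial-time rate is

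| Sparsity | Polynomial-time rate |
|---|---|
| $\alpha\le1/3$ | $\sqrt{s/n}$ |
| $1/3<\alpha<1/2$ | $s^2/n$ |
| $1/2\le\alpha<1$ | no polynomial decay |

The upper bounds do not use Hypothesis H.

### 3.3. The choice of $\varepsilon$ and $s$

Define two pseudo-distances,

$$d_n(\beta,\beta')=\frac1n\sum_i\big|1\{y_i\le x_i^T\beta\}-1\{y_i\le x_i^T\beta'\}\big|,\qquad d(\beta,\beta')=\mathbb E\,d_n(\beta,\beta').$$

By monotonicity of $F$,

$$d(\beta,\beta')=\mathbb E|F(x^T\beta\mid x)-F(x^T\beta'\mid x)|.$$

Hence $\mathcal R(\beta)\le\mathcal R(\beta')+d(\beta,\beta')$. Since $d_n$ is observable, the method of Lepski (1990) applies.

For $\varepsilon\in\{1,1/2,1/4,\ldots\}$, let $s(\varepsilon)$ be the largest $s\in\{1,\ldots,p\}$ with $L^{24}\delta(s)\le\varepsilon/2$. Discard the levels for which no such $s$ exists. Perform one run for each remaining pair $(\varepsilon,s(\varepsilon))$, discard the aborted runs, and call the outputs $b_\varepsilon$.

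The estimator $\hat\beta$ is the output $b_\varepsilon$ with the smallest $\varepsilon$ such that

$$d_n(b_\varepsilon,b_{\varepsilon'})\le22\varepsilon'\quad\text{for all remaining }\varepsilon'>\varepsilon.$$

If no run remains, set $\hat\beta=0$.

## 4. Examples

The examples are analytic, with $\tau=1/2$. In the first two, $p=1$ and $u$ is an independent uniform variable on $[-1,1]$. Both satisfy B1–B3.

**Example 1 (adapting the penalty is not enough).** Let $x$ be uniform on $\{\pm1,\pm1/n\}$. If $|x|=1$, let $y=\pm3+u$ with a fair random sign. Otherwise let $y=x+u/n$. Model (1) holds with $\beta^*=1$.

On $[0,2)$, the slope of $\sum_i|y_i-x_i\beta|$ is within 1 of $-\sum_{|x_i|=1}x_i\operatorname{sign}(y_i)$. With probability tending to $1/2$, the loss is therefore strictly increasing on $[0,\infty)$. On that event, any penalty that is nondecreasing in $|\beta|$ gives an estimate at most zero, however it is tuned. Its coverage error is then at least $1/4$. Theorem 3.1 gives $n^{-1/2}$ up to logarithms.

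**Example 2 (misspecification).** Let $x\sim N(0,1)$ and $0<t\le1/2$. If $|x|\le t$, let $y=x+tu/2$. Otherwise let $y=\varsigma\operatorname{sign}(x)(2|x|+1+u)$, where $\varsigma$ is an independent sign with $\mathbb P(\varsigma=1)=1/2-t^2$. Then $\mathcal R(1)\le t^2$.

On $[0,2)$, the slope of $\mathbb E|y-x\beta|$ is at least

$$2t^2\,\mathbb E|x|1\{|x|>t\}-\mathbb E|x|1\{|x|\le t\}>0.$$

The population check-loss minimizer is thus at most zero. Its coverage error is at least $\frac12\mathbb P(t/2\le|x|\le t)\ge t/6$. The check loss can therefore lose a square root of the approximation error, whereas (5) is linear in it.

**Example 3 (no restricted eigenvalue).** Let $x\sim N(0,\Sigma)$, and let $y=x^T\beta^*+\sigma\zeta$ with $\zeta$ independent standard normal. The probability that two centered jointly normal variables differ in sign is their angle divided by $\pi$. Hence

$$\mathcal R(\beta)=\pi^{-1}\arctan\big\{\|\Sigma^{1/2}(\beta-\beta^*)\|/\sigma\big\}. \tag{6}$$

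Since $\tan(\pi t)\le4t$ on $[0,1/4]$, Theorem 3.1 and Proposition 3.1 give the following.

**Corollary 4.1.** *In Example 3, suppose that $\|\Sigma\|\le K$ and that at most $k$ eigenvalues of $\Sigma$ are below $1/K$. Let $\|\beta^*\|_0\le s$, $\|\beta^*\|\le R$, $\bar f\ge1/\sigma$ and $L\ge C_K\{k+\log(np)\}$. If $L^{25}\delta(s)\le1/4$, then with probability at least $1-3/n$,*

$$\|\Sigma^{1/2}(\hat\beta-\beta^*)\|\le4\sigma L^{25}\delta(s).$$

For fixed $K$ and polylogarithmic $k$, this closes the gap between the $s^4$ upper bound and the conditional $s^2$ lower bound of Kelner et al. (2024), up to factors $s^{o(1)}$ and logarithms. Their algorithm also allows a few large eigenvalues, and it has better dependence on $k$ and on logarithms.

## 5. Conclusion

Under B1–B3, sparse quantiles can be fitted in polynomial time with an oracle inequality for conditional coverage. This needs no correct model, no lower bound on the density and no restricted eigenvalue. Under Hypothesis H, the additional term $\min(s^2,p)/n$ has the optimal exponent.

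The powers of $L$ are too large for the procedure to be practical as it stands. We make no claim about selection consistency or asymptotic normality, since the coefficients need not be identifiable. It remains open whether the factor multiplying $\mathcal R(\beta)$ can be made constant.

## Appendix A. The oracle inequality

The symbol $\lesssim$ hides absolute constants, and $L_0$ is large enough that $L^{1/2}$ dominates each of them. We assume $n\ge L^{48}$, since otherwise no run is made and (5) is trivial. For $W\succeq0$, let $\operatorname{tail}(W)$ be the sum of its eigenvalues other than the $L$ largest. Put $\eta=1/(8L^3)$.

**Lemma A1.** *There is an absolute constant $C_1\ge1$ such that, with $T=2C_1L$, the following hold with probability at least $1-3/n$.*

*(a) For all $m\ge1$ and $v\in\mathcal B_m$, the set $J=\{i:|x_i^Tv|>T\}$ satisfies $|J|\le m/3$ and $\sum_{i\in J}(x_i^Tv)^2\le T^2m$. In particular, $\|x_i\|_\infty\le T$ for all $i$.*

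*(b) Let $C\subset\mathbb R^p\times\mathbb R$ be an intersection of at most $q$ open or closed halfspaces, each involving at most $m$ coordinates of $x$. Uniformly in $q,m\ge1$ and $C$, its empirical and true probabilities differ by $\lesssim\sqrt{qm\log(np)/n}$.*

*(c) Let $s\le n$ and $W\succeq0$. If $\operatorname{tail}(W)\ge1$ and $\|W\|_1\le8L^5s$, then at most $L^{23}s^2$ rows satisfy $x_i^TWx_i<\eta$. If $W=\Pi_V/L$ with $\dim V=L$, then at most $L^{23}p$ rows do.*

**Proof.** (a) Let $X_{JJ'}$ be a submatrix of the design, and let $a,v$ be unit vectors. By B1, $a^TX_{JJ'}v$ has mean at most $\sqrt{L|J|}$ in absolute value, and its centered version has sub-Gaussian norm $\lesssim\sqrt L$. Take a union bound over $1/4$-nets of both spheres and over the at most $(np)^{|J|+|J'|}$ submatrices of each size. With probability at least $1-1/n$, this gives

$$\|X_{JJ'}\|\le\tfrac12C_1L\sqrt{|J|+|J'|}\quad\text{for all }J,J'.$$

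Splitting a vector into blocks of $m$ entries, in decreasing order of magnitude, shows that

$$\mathcal B_m\subset2\operatorname{conv}\{v:\|v\|\le1,\ \|v\|_0\le m\}. \tag{A.1}$$

Thus $\sum_{i\in J}(x_i^Tv)^2\le C_1^2L^2(|J|+m)$ for all $J$ and all $v\in\mathcal B_m$. For the set $J$ in (a), the left side is at least $4C_1^2L^2|J|$. Both bounds follow, and $m=1$ gives the last assertion.

(b) By Sauer's lemma, the logarithm of the number of traces of these sets on $2n$ points is $\lesssim qm\log(np)$. By Vapnik and Chervonenkis (1971), a uniform deviation above $u$ has probability at most $4e^{-nu^2/8}$ times that number. A union bound over $q,m\le n$ gives failure probability at most $1/n$. Larger $q$ or $m$ are trivial.

(c) We first show that both kinds of matrix satisfy

$$\mathbb P(x^TWx<4\eta)\le2/n. \tag{A.2}$$

For $\Pi_V/L$, this follows directly from B2. For the first kind, order the eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. Let $V_j$ be spanned by eigenvectors $(j-1)L+1,\ldots,jL$, for $jL\le p$. Then

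$$W\succeq\sum_j\lambda_{jL}\Pi_{V_j},\qquad \sum_j\lambda_{jL}\ge\operatorname{tail}(W)/L\ge1/L.$$

By B2 and Markov's inequality, with probability at least $1-2/n$ the blocks with $\|\Pi_{V_j}x\|>1/L$ carry half of the last sum. This proves (A.2).

Next we approximate $W$ by a member $\widetilde W$ of a fixed finite family, using the sampling argument of Schapire et al. (1998). For the first kind, put $Q=8L^5s$. Then $W$ is the mean of a random matrix that is either zero or has a single nonzero entry, equal to $\pm Q$. Let $\widetilde W$ be the average of

$$M=\lceil6Q^2T^4\eta^{-2}\log n\rceil\lesssim L^{21}s^2$$

independent copies. For fixed $x$ with $\|x\|_\infty\le T$, Hoeffding's inequality shows that

$$|x^T(\widetilde W-W)x|\le\eta \tag{A.3}$$

fails with probability at most $n^{-2}$. Also, $\mathbb P(\|x\|_\infty>T)\le1/n$ by B1. On the event in (a), a union bound and Markov's inequality now give a realization of $\widetilde W$ satisfying (A.3) at every $x_i$ and outside a set of population probability $2/n$. There are at most $(2p^2+1)^M$ possible realizations, and the logarithm of this number is $\lesssim L^{22}s^2$.

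For the second kind, use an operator norm net of mesh $\eta/(pT^2)$. Discretizing orthonormal bases gives one with log cardinality $\lesssim L^2p$. Here (A.3) holds whenever $\|x\|_\infty\le T$.

In either case, (A.2) gives $\mathbb P(x^T\widetilde Wx\le2\eta)\le4/n$. For a fixed member of the family with this property, the probability that $m$ or more rows satisfy $x_i^T\widetilde Wx_i\le2\eta$ is at most

$$\binom nm(4/n)^m\le e^{-m}\qquad(m\ge30).$$

Take $m=L^{23}s^2$ or $m=L^{23}p$, respectively. A union bound over the families and over $s$ costs at most $1/n$. Finally, $x_i^TWx_i<\eta$ implies $x_i^T\widetilde Wx_i\le2\eta$. □

From now on we work on the event of Lemma A1. All remaining arguments are deterministic, so the same observations can be reused at every step.

**Lemma A2.** *Suppose $s\le n$ and $|A|\le N$. Let $\hat\Sigma$ be a weighted average of the $x_ix_i^T$, with weights in $[0,1]$ whose sum is at least $2L^{23}\min(s^2,p)$. Then (4) is feasible.*

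**Proof.** If $p\le L$, take $\Lambda=I$ and $Z=0$.

If $L<p\le s^2$, let $V$ be spanned by eigenvectors for the $L$ smallest eigenvalues of $\hat\Sigma$. By Lemma A1(c), these eigenvalues have average at least $\eta/2\ge L^{-4}$. Thus $\Lambda=\Pi_V$ and $Z=0$ solve (4).

Now let $p>\max(L,s^2)$. Maximize the smallest eigenvalue of $\hat\Sigma+Z-L^{-4}(I-\Lambda)$ under the other constraints in (4). By the minimax theorem, the maximum is nonnegative provided that

$$\operatorname{tr}(\hat\Sigma W)+\frac{\|W_{A^cA^c}\|_1}{L^6N}\ge L^{-4}\operatorname{tail}(W)\qquad\text{for all }W\succeq0. \tag{A.4}$$

By homogeneity we may assume $\operatorname{tail}(W)=1$. We may also assume $\|W_{A^cA^c}\|_1\le Q:=L^2N$, since otherwise (A.4) is immediate. Testing against the sign vector of $g_{A^c}$ shows that

$$gg^T\preceq W\quad\Longrightarrow\quad\|g_{A^c}\|_1^2\le Q. \tag{A.5}$$

Obtain $W'$ from $W$ by lowering its $L$ largest eigenvalues to $\lambda_{L+1}\le1$. Then

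$$0\preceq W'\preceq W,\qquad \operatorname{tail}(W')=1,\qquad \operatorname{tr}W'\le L+1.$$

We bound the blocks of $W'$ in turn. The difference $W-W'$ is a sum of $L$ matrices $gg^T\preceq W$, so (A.5) gives $\|W'_{A^cA^c}\|_1\le(L+1)Q$. When $W'_{jj}>0$, the $j$th column of $W'$ divided by $(W'_{jj})^{1/2}$ also satisfies the premise of (A.5). Hence

$$\|W'_{A^cA}\|_1\le\sum_{j\in A}\sqrt{QW'_{jj}}\le\sqrt{QN(L+1)}.$$

Finally, $\|W'_{AA}\|_1\le N(L+1)$. Altogether,

$$\|W'\|_1\le2(L+1)(Q+N)\le8L^5s.$$

Lemma A1(c) now gives $\operatorname{tr}(\hat\Sigma W)\ge\operatorname{tr}(\hat\Sigma W')\ge\eta/2\ge L^{-4}$, which proves (A.4). □

**Lemma A3.** *The subspace $H$ constructed from $G$ in Step 5 satisfies $\operatorname{dist}(\beta,H)\le3\sqrt D\operatorname{dist}(\beta,G)$ for every $s$-sparse $\beta$.*

**Proof.** Let $g=\Pi_G\beta$ and $\rho=\|\beta-g\|$, and let $S$ be the support of $\beta$. For $j\notin A$ and every $l$, the spanner property gives $g_j^2\le4D\|g_{A_l}\|^2$.

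At least $s$ of the disjoint sets $A_l$ miss $S$, and $\|g_{S^c}\|\le\rho$. Averaging over these sets gives $g_j^2\le4D\rho^2/s$. Therefore

$$\|\beta-g_A\|\le\rho+\|g_{S\setminus A}\|\le(1+2\sqrt D)\rho.\qquad\square$$

**Lemma A4.** *Suppose $\|\beta^\circ\|_0\le s$, $\|\beta^\circ\|\le R$ and*

$$L^{24}\{\mathcal R(\beta^\circ)+\delta(s)\}\le\varepsilon\le1. \tag{A.6}$$

*Then the run with parameters $(\varepsilon,s)$ does not abort, and its output satisfies $d_n(b^\flat,\beta^\circ)\le11\varepsilon$.*

**Proof.** Condition (A.6) implies $\varepsilon n\ge\varepsilon^2n\ge L^{48}s$. In particular, $N'\le\varepsilon n/4$ and $h\varepsilon n\ge L^{35}s$.

Put $u^\circ=\Pi_H\beta^\circ$. We prove by induction that, whenever Step 2 begins,

$$\|\beta^\circ-u^\circ\|\le r,\qquad\{u\in H:\|u-u^\circ\|\le r\}\subset\{c+Ua:\|a\|\le1\}. \tag{A.7}$$

The first property holds initially. The second holds after every Step 1, since $\|u^\circ\|\le R$ and $r\le R$.

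Assume (A.7), and write $\beta^\circ=c+Ua^\circ+re^\circ$ with $u^\circ=c+Ua^\circ$. The vector $e^\circ$ has at most $|A|+s\le2sD+s\le N$ nonzero entries. Hence $(a^\circ,e^\circ)$ is feasible in (3). Set

$$\Delta=b-\beta^\circ,\qquad t_i=\frac{x_i^T\Delta}{\sigma_i},\qquad\chi_i=1\{y_i>x_i^T\beta^\circ\},\qquad\xi_i=\tau-1+\chi_i.$$

*The score at $\beta^\circ$.* Let $v$ be $N$-sparse, and put $g(x)=x^Tv/\max(r,\|U^Tx\|_\infty)$. For $u>0$, each of $\{g>u\}$ and $\{g<-u\}$ is an intersection of at most $2D+1$ halfspaces involving at most $2N$ coordinates.

For such a set $C$, apply Lemma A1(b) to $C$ and to $C\cap\{y\le x^T\beta^\circ\}$. This gives

$$\left|\frac1n\sum_i\xi_i1_C(x_i)\right|\le\kappa:=\mathcal R(\beta^\circ)+L^2\sqrt{s/n}.$$

Integrating over $0<u<T$ gives

$$\Big|\sum_i\xi_ig(x_i)\Big|\le2Tn\kappa+\sum_i|g(x_i)|\,1\{|g(x_i)|>T\}.$$

For $v=U(\hat a-a^\circ)$ we have $|g|\le2\sqrt D\le T$, so the last sum vanishes. For $\|v\|\le r$ it is at most $TN$, by Lemma A1(a). Since $\hat e-e^\circ\in2\mathcal B_N$, linearity and (A.1) yield

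$$\Big|\sum_i\xi_it_i\Big|\le10Tn\kappa+4TN\le h\varepsilon n/2. \tag{A.8}$$

*The basic inequality.* Approximate optimality in (3) gives $\sum_i\{\tau-1+\phi(z_i)\}t_i\ge-h\varepsilon n/2$. Together with (A.8), this yields

$$\sum_i\{\chi_i-\phi(z_i)\}t_i\le h\varepsilon n.$$

Here $\chi_i=1\{z_i+t_i>0\}$. A summand can be negative only if $0<-t_i<z_i<h$ or $0<t_i\le-z_i<h$. In both cases $|t_i|\le h$ and $|\chi_i-\phi(z_i)|=w_i/2$. Consequently,

$$\sum_i|\chi_i-\phi(z_i)|\,|t_i|\le h(\varepsilon n+\bar w). \tag{A.9}$$

*Rounding.* The discarded part of $\hat e$ has $L_1$ norm at most $\sqrt N$ and entries at most $\sqrt N/N'$ in magnitude. It therefore lies in $\sqrt{N/N'}\,\mathcal B_{N'}$. Since $T\sqrt{N/N'}\le h/2$, Lemma A1(a) gives

$$|x_i^T(b-b^\flat)|\le hr/2\quad\text{for all but }N'\text{ rows}. \tag{A.10}$$

In any run, whether or not (A.6) holds, we also have $\|b^\flat\|_0\le N+N'\le L^{31}s$.

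*Step 3.* Suppose $\bar w\le\varepsilon n$. At most $2\varepsilon n$ rows have $|z_i|\le h/2$. Any other row with $1\{z_i>0\}\ne\chi_i$ contributes at least $h/4$ to (A.9), so there are at most $8\varepsilon n$ such rows. Adding the exceptions in (A.10) gives $d_n(b^\flat,\beta^\circ)\le11\varepsilon$.

*The rows near the fit.* Suppose instead that $\bar w>\varepsilon n$. Since $|\chi_i-\phi(z_i)|\ge w_i/2$, (A.9) gives $\sum_iw_i|t_i|\le4h\bar w$. Moreover,

$$|t_i|\le T+|x_i^T(\hat e-e^\circ)|.$$

By Lemma A1(a), the rows with $|t_i|>3T$ contribute at most $9T^2N$ to $\sum_it_i^2$. Hence

$$\sum_iw_it_i^2\le12Th\bar w+9T^2N\le13Th\bar w\lesssim L^{-12}\bar w. \tag{A.11}$$

*Step 4.* Let $\operatorname{av}$ denote the $w$-weighted average over the rows with $\sigma_i>L^3r$, and put $g_i=U^Tx_i/\sigma_i$. On these rows $\|g_i\|_\infty=1$. The leading eigenvalue of $\operatorname{av}g_ig_i^T$ is therefore at least $1/D$.

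Take any $u=c+Ua$ with $\|u-u^\circ\|\le r$. Then

$$g_i^T(\hat a-a)=t_i-\frac r{\sigma_i}x_i^Tv,\qquad v=\hat e-e^\circ+\frac{u-u^\circ}r\in3\mathcal B_N.$$

These rows have total weight at least $\varepsilon n/2\ge N$, so Lemma A1(a) gives $\operatorname{av}(x_i^Tv)^2\le18T^2$. Combining this with (A.11),

$$|\nu^T(\hat a-a)|\lesssim\sqrt D\,(L^{-6}+TL^{-3})\lesssim L^{-3/2}.$$

In particular, $16\{\nu^T(\hat a-a)\}^2\le1/(D+1)$. In the updated ellipsoid, the coordinate vector of $u$ has squared norm

$$\frac D{D+1}\|(I-\nu\nu^T)a\|^2+16\{\nu^T(a-\hat a)\}^2\le1.$$

Thus (A.7) is preserved. Each cut multiplies the volume by at most $\sqrt e/4<1/2$. The ellipsoid starts with radius $2R$ and always contains a ball of radius $r$ in $H$. A stage therefore makes at most $D\log_2(2R/r)$ cuts.

*Step 5.* The rows used here have total weight above $\varepsilon n/2$. By (A.10), at least $\varepsilon n/4$ of them satisfy

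$$|y_i-x_i^Tb^\flat|\le hL^3r+hr/2\le r.$$

If $r\le1/(n\bar f)$, then B3 and Lemma A1(b) bound the proportion of such rows by $2/n+L^{16}\sqrt{s/n}<\varepsilon/4$. So this step is never reached with $r\le1/(n\bar f)$.

Program (4) is feasible by Lemma A2. From (A.11),

$$\Delta^T\hat\Sigma\Delta\lesssim(L^3r)^2L^{-12}=L^{-6}r^2.$$

Also $\|\Delta_{A^c}\|_1\le2r\sqrt N$, so $|\Delta^TZ\Delta|\le4L^{-6}r^2$. Since $\|\Delta\|\le2\|U\|+2r$, the permitted violation of (4) contributes at most $L^{-6}r^2$. Therefore

$$\operatorname{dist}(\beta^\circ,G)^2\le2\Delta^T(I-\Lambda)\Delta\lesssim L^{-2}r^2.$$

By Lemma A3, the distance from $\beta^\circ$ to the new $H$ is $\lesssim L^{-1/2}r$, and hence at most $r/2$. This restores (A.7).

No reason for aborting can occur, and there are finitely many stages and cuts. The run therefore ends at Step 3. □

**Proof of Theorem 3.1.** Fix an admissible pair $(s,\beta)$, and put $\varepsilon_0=2L^{24}\{\mathcal R(\beta)+\delta(s)\}$. If $\varepsilon_0>1$, then (5) is trivial. Otherwise let $\varepsilon_1\in[\varepsilon_0,2\varepsilon_0)$ be a level of the grid.

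For every level $\varepsilon\ge\varepsilon_1$ we have $s(\varepsilon)\ge s$, and (A.6) holds for $(\varepsilon,s(\varepsilon))$ with $\beta^\circ=\beta$. By Lemma A4, $d_n(b_\varepsilon,\beta)\le11\varepsilon$ at all these levels. Hence $\varepsilon_1$ passes the test of Section 3.3, and the selected level is at most $\varepsilon_1$. It follows that

$$d_n(\hat\beta,\beta)\le33\varepsilon_1,\qquad\|\hat\beta\|_0\le L^{31}s(\varepsilon_1).$$

The event counted by $d_n$ is a disjoint union of two intersections of two halfspaces. By Lemma A1(b), $d$ and $d_n$ differ at this pair by $\lesssim L^{16}\sqrt{s(\varepsilon_1)/n}$, and so by at most $\varepsilon_1$. Thus

$$\mathcal R(\hat\beta)\le\mathcal R(\beta)+34\varepsilon_1\le L^{25}\{\mathcal R(\beta)+\delta(s)\}.$$

It remains to bound the running time. There are $O(\log n)$ runs. By the abort rules, each solves $O\{L\log^2(nR\bar f)\}$ convex programs.

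In the variables $(a,e)$, the feasible set of (3) has bounded diameter. The gradient has Lipschitz constant at most $n(D+pT^2)/h$. The Frank–Wolfe method therefore reaches the required first-order tolerance in polynomially many steps (Jaggi, 2013).

Each cut enlarges $\|U\|$ by at most a factor $\sqrt{1+1/D}$. The logarithm of the inverse tolerance in (4) is therefore $O\{\log(nR\bar f)\}$, and the ellipsoid method reaches that tolerance in polynomial time (Grötschel et al., 1988). □

**Proof of Proposition 3.1.** Linear forms in independent centered sub-Gaussian variables are sub-Gaussian, which gives B1.

A subspace $V$ of dimension $L$ contains a subspace $V'$ of dimension $m\ge L-k-1\ge L/2$ that is orthogonal to the intercept and to the eigenvectors with eigenvalue below $1/K$. On $V'$ we have $\|M^Tv\|\ge\|v\|/\sqrt K$. Hence

$$\|\Pi_Vx\|\ge K^{-1/2}\|\Pi_{M^TV'}\zeta\|.$$

For a projection $\Pi$ of rank $m$, the Hanson–Wright inequality gives $\mathbb P(\|\Pi\zeta\|^2\le m/2)\le2e^{-c_Km}$ (Rudelson and Vershynin, 2013). This proves B2. Both conditions are preserved by mixing. □

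## Appendix B. Statistical and computational limits

**Proof of Proposition 3.2.** Let $\bar\beta$ minimize, over $s$-sparse vectors,

$$\Gamma_n(\beta)=\sup_{\|v\|_0\le2s}\left|\frac1n\sum_i\operatorname{sign}(x_i^Tv)\big(1\{y_i\le x_i^T\beta\}-\tau\big)\right|.$$

Let $\Gamma$ be its population version. Lemma A1(b) uses none of B1–B3. It shows that, with probability at least $1-1/n$, we have $|\Gamma_n-\Gamma|\le u\lesssim\sqrt{s\log(np)/n}$ at all $s$-sparse vectors.

Clearly $\Gamma\le\mathcal R$. For $s$-sparse $\beta$, the choice $v=\bar\beta-\beta$ and the monotonicity of $F$ give

$$d(\bar\beta,\beta)\le\Gamma(\bar\beta)+\Gamma(\beta)\le2\mathcal R(\beta)+2u.$$

The result follows from $\mathcal R(\bar\beta)\le\mathcal R(\beta)+d(\bar\beta,\beta)$. □

**Proof of Theorem 3.2.** We place the regression instance of Buhai et al. (2024) and Kelner et al. (2024) inside a small subpopulation. It suffices to treat small $\gamma$. Put

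$$t=n^{-\gamma/2}\min(1,s^2/n,p/n),$$

so that $t\to0$ and $tn\to\infty$.

Write a draw from the spiked law in Hypothesis H as $(y,x)$. Gaussian conditioning gives

$$x\sim N\left(0,I-\frac{\theta\theta^T}{s+2}\right),\qquad y\mid x\sim N(x^T\theta/2,\ 1/2). \tag{B.1}$$

Let $P_\theta$ be the following mixture. With probability $t$, draw from (B.1). Otherwise draw $x\sim N(0,I)$ and set $y=\pm n+u$, with a fair sign and $u$ uniform on $[-1,1]$. In this second case, if $|x^T\theta/2|>n-1$, use $y=x^T\theta/2+u$ instead.

We check that $P_\theta\in\mathcal P$ for large $n$. In both components the conditional distribution function equals $1/2$ at $x^T\theta/2$, so (1) holds with $\beta^*=\theta/2$. The conditional density is at most 1, and the first component makes it everywhere positive. The covariance is $I-t\theta\theta^T/(s+2)$, and B1 is immediate. In both components, the projection of $x$ onto $V\cap\theta^\perp$ is standard normal. The probability in B2 is therefore at most $L^{-(L-1)}\le1/n$.

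Suppose an estimator with the stated accuracy exists. Take $m=3\lceil tn\rceil$ observations from the testing problem. Build a regression sample of size $n$ by using the next test observation with probability $t$, and otherwise generating $x\sim N(0,I)$ and $y=\pm n+u$. With probability tending to one, this uses at most $2\lceil tn\rceil$ test observations. If it would use more, declare the null.

Run the estimator, stopping it and each evaluation of $\hat q$ at their polynomial time bounds, with default value zero. Declare a spike if $1\{y>0\}=1\{\hat q(x)>0\}$ for more than $5/8$ of the last $\lceil tn\rceil$ test observations.

Under the null, these agreements are independent fair coin flips given $\hat q$. The error probability therefore tends to zero.

Under the spiked law, the constructed sample is within total variation $o(1)$ of a sample from $P_\theta$. Indeed, the exceptional event $|x^T\theta/2|>n-1$ has probability at most $2e^{-2(n-1)^2/s}$ in each row. The coverage errors of the two components have the same sign at every $x$. Hence, with probability tending to one,

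$$t\,\mathbb E_1\left|\Phi\big[\sqrt2\{\hat q(x)-x^T\theta/2\}\big]-\tfrac12\right|\le\mathcal R(\hat q)\le n^{-\gamma/2}t,$$

where $\mathbb E_1$ refers to (B.1) and $\Phi$ is the standard normal distribution function. Thus $\hat q(x)-x^T\theta/2\to0$ in probability under (B.1).

The pair $(x^T\theta/2,y)$ converges to a centered normal pair with variances $1/2$ and $1$ and correlation $1/\sqrt2$. The agreement probability therefore tends to $3/4$, and the test detects the spike with probability tending to one.

The test runs in polynomial time, and $m=o\{\min(p,s^{2-\gamma'})\}$ for small $\gamma'>0$. This contradicts Hypothesis H. □
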